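\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Diam}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\DD}[1]{\ensuremath{\Delta^{\mathsf P}_{#1}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\EXP}{\ensuremath{\mathsf{EXPTIME}}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\X}{\mathbf{X}\,}
\newcommand{\F}{\mathbf{F}\,}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\Par}{\mathbf{Par}}
\newcommand{\as}{\mathsf{as}}
\newcommand{\ls}{\mathsf{ls}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\goal}{\mathit{goal}}
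\newcommand{\ngt}{\mathit{neg}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\lose}{\mathsf{lose}}

\title{On the Complexity of ATL with\\ Fixpoints and Randomised Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laroussinie, Markey and Oreiby showed that, when the number of agents is part
of the input, model checking ATL is \DD2-complete on Alternating Transition
Systems (ATSs) and \DD3-complete on implicit Concurrent Game Structures (CGSs).
We prove that on ATSs the \DD2 bound holds for a much stronger logic. It
extends the full alternating-time $\mu$-calculus with almost-sure and
limit-sure winning of Until and parity objectives, and with exact probability
thresholds for the next step; the members of a coalition share their
randomness. A single randomised reachability modality is already \DD2-hard.
On implicit CGSs, model checking is \DD3-complete for the $\mu$-calculus,
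\DD4-complete once almost-sure Until is added, and \EXP-complete for the whole
logic. When the fixpoint alternation or the number of priorities is unbounded,
the upper bounds inside the polynomial hierarchy use a recent, not yet
refereed, polynomial-time algorithm for nested fixpoints. Nothing else depends
on that algorithm.
\end{abstract}

\section{Introduction}

\subsection*{Alternating-time logics.}
The logic ATL~\cite{AHK02} describes what coalitions of agents can enforce in a
synchronous system. The alternating-time $\mu$-calculus (AMC) extends it with
arbitrary least and greatest fixpoints. Both logics refer to deterministic
strategies.

\subsection*{Multi-agent models.}
A transition table is exponential in the number of agents, so compact models
matter. In an \emph{Alternating Transition System} (ATS), each agent picks a
set of locations, and the system moves to the common element of these sets. In
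an \emph{implicit Concurrent Game Structure} (implicit CGS), transitions are
guarded by boolean formulas on the moves. Following lower bounds by Jamroga and
Dix~\cite{JD05}, Laroussinie, Markey and Oreiby~\cite{LMO08} proved that model
checking ATL is \DD2-complete on ATSs and \DD3-complete on implicit CGSs. They
obtained the same bounds for EATL and for alternation-free AMC, and an \EXP{}
upper bound for full AMC.

\subsection*{Randomised strategies.}
When moves are simultaneous, a coalition can achieve more by randomising. It
may win with probability~$1$ (\emph{almost surely}), or with probability
arbitrarily close to~$1$ (\emph{limit surely}), although no deterministic
strategy wins. De Alfaro, Henzinger and Kupferman~\cite{dAHK07} introduced the
logic RATL for such properties. The known algorithms for them, and for their
extension to parity objectives~\cite{dAH00,CdAH11}, compute fixpoints over
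\emph{sets of moves}. In a compact model a coalition has exponentially many
joint moves, and these algorithms take exponential time.

\subsection*{Our contributions.}
We consider a logic RAMC that contains both AMC and RATL. It has almost-sure
and limit-sure modalities for Until and parity objectives, and probability
thresholds for the next step. As in RATL, the members of a coalition randomise
jointly. The table gives the class for which model checking is complete. Its
first line is the theorem of~\cite{LMO08}, and we prove the other three.
\begin{center}
\begin{tabular}{l|c|c}
 & ATS & implicit CGS\\\hline
ATL \cite{LMO08} & \DD2 & \DD3\\
AMC & \DD2 & \DD3\\
AMC with almost-sure Until & \DD2 & \DD4\\
RATL, and all of RAMC & \DD2 & \EXP
\end{tabular}
\end{center}
Our main result is the \DD2 upper bound for RAMC on ATSs. The key step replaces
the fixpoints over joint moves by a parity game on the \emph{successor
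locations}, whose rules are \NP{} or $\mathsf{coNP}$ questions. The right-hand
column shows that this is specific to ATSs.

We also obtain hardness from simpler formulas. The reductions of~\cite{LMO08}
use formulas of growing depth. On ATSs we show \DD2-hardness for one randomised
reachability modality, and on both models the AMC lower bounds hold for one
alternation-free formula. In these formulas only the lists of agents vary with
the instance.

One imported result is recent and unrefereed: nested fixpoints of a monotone
function given by an oracle can be computed in polynomial time
(Theorem~\ref{thm-bb}). The upper bounds in the AMC line are a short
consequence of it. It is not needed for RATL, for formulas with bounded
fixpoint alternation and boundedly many priorities, for the \EXP{} upper bound,
or for any lower bound.

\subsection*{Related works.}
For explicit two-player games, the almost-sure and limit-sure winning regions
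were characterised in~\cite{dAHK07,dAH00,CdAH11}. Ranking moves and playing
them with probabilities of different orders of magnitude is their idea.
Proposition~\ref{prop-limit} is a variant of their characterisation, which we
prove in a form suited to ATSs. Lemma~\ref{lem-rook} uses the known link
between parity games and linear programs with rapidly growing
coefficients~\cite{Sch09,ABGJ14}. Solving bilinear games by the ellipsoid
method is a known technique, see \emph{e.g.}~\cite{ADH16}, while general
succinct matrix games are \EXP-complete~\cite{FKS95}. Brice
\emph{et al.}~\cite{BHM26} recently proved \DD2-completeness for a qualitative
logic in which agents may randomise \emph{independently}, over \emph{explicit}
structures. That is a different problem from ours. We know of no earlier
completeness result for RATL on the compact models of~\cite{LMO08}.

\subsection*{Plan of the paper.}
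Section~\ref{sec-def} defines the models and the logic, and states two results
that we import. Section~\ref{sec-ats} treats ATSs, and Section~\ref{sec-cgs}
treats implicit CGSs.

\section{Definitions}\label{sec-def}

\subsection{Alternating Transition Systems and implicit CGSs}

Both kinds of models have a finite set $\Agt$ of agents and a set $\Loc$ of $n$
locations, labelled with atomic propositions. In every location, every agent
has a finite nonempty list of moves.

\begin{definition}
In an \emph{ATS}, moves are subsets of $\Loc$, given explicitly. Whenever each
agent picks one of its moves at a location, the chosen sets must have exactly
one common element. That element is the next location.

In an \emph{implicit CGS}, moves are integers, and each location carries a list
of pairs (guard, target). A guard is a boolean formula over statements ``agent
$a$ plays move $m$'', and the last guard is~$\top$. The next location is the
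target of the first true guard.
\end{definition}

\subsection{Coalitions, randomised strategies, values}

Fix a coalition $A\subseteq\Agt$; the other agents are its \emph{opponents}. At
a location $\ell$, a \emph{row} is a joint move of $A$, and a \emph{column} is
a joint move of the opponents. For $g\colon\Loc\to\mathbb R$, we write
$\val_\ell(g)$ for the value of the matrix game in which $A$ picks a row, the
opponents pick a column, and $A$ receives $g(\ell')$, where $\ell'$ is the
resulting location.

A \emph{strategy} of $A$ maps each history (finite sequence of locations) to a
distribution on the rows of its last location. Strategies of the opponents are
defined likewise with columns, and the two sides draw independently. For a
measurable objective, the \emph{value} $\Val(\ell)$ is the supremum, over
strategies of $A$, of the winning probability guaranteed from $\ell$ against
all opposing strategies. The location is \emph{limit-sure winning} if
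$\Val(\ell)=1$. It is \emph{almost-sure winning} if some strategy guarantees
probability~$1$.

Given integer priorities on the locations, the \emph{parity objective} requires
the largest priority seen infinitely often to be even.

\subsection{The logic RAMC}

\begin{definition}
The formulas of RAMC are generated by
\begin{align*}
\varphi &::= \top \mid P \mid Z \mid \neg\varphi \mid \varphi\vee\varphi
 \mid \mu Z.\varphi \mid \Diam A^{\ge c}\X\varphi
 \mid \Diam A^{\as}\theta \mid \Diam A^{\ls}\theta,\\
\theta &::= \varphi\U\varphi \mid \Par(\varphi_1,\dots,\varphi_k).
\end{align*}
Here $P$ is an atomic proposition, and $c\in[0,1]$ is a rational written in
binary. Every variable $Z$ is separated from its binder by an even number of
negations.
\end{definition}

The formula $\Diam A^{\ge c}\X\varphi$ holds at $\ell$ if $\val_\ell(g)\ge c$,
where $g$ is the indicator function of $\varphi$. The formulas
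$\Diam A^{\as}\theta$ and $\Diam A^{\ls}\theta$ hold at the almost-sure and
limit-sure winning locations for $\theta$, respectively. Until has its usual
meaning, and $\F\varphi$ stands for $\top\U\varphi$.

The objective $\Par(\varphi_1,\dots,\varphi_k)$ is a parity objective. The
priority of a location is the largest $j$ such that either $j$ is even and
$\varphi_j$ holds there, or $j$ is odd and $\varphi_j$ fails there. It is $0$
if there is no such $j$. For example, $\Par(\bot,\varphi)$ says that $\varphi$
holds infinitely often. All modalities are monotone in each argument, so
fixpoints are well defined.

The modality $\Diam A^{\ge1}\X$ is the ordinary $\Diam A\X$ of ATL. The
fragment with this modality alone is AMC, and ATL translates into it linearly.
Following~\cite{dAHK07}, RATL is ATL with almost-sure and limit-sure Until.

\subsection{Set games and discounted games}

A \emph{set game} has a finite set $V$ of positions. Each position $v$ has a
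priority and an upward-closed family $\mathcal F_v$ of subsets of $V$. At $v$,
Eve chooses $S\in\mathcal F_v$, and Adam chooses the next position in $S$. A
player who cannot move loses. Eve wins an infinite play if the largest priority
seen infinitely often is even.

This is a finite parity game. It is therefore positionally determined, and
Eve's winning region is the usual nested fixpoint, with one binder per
priority, built from the monotone map
$S\mapsto\{v\mid S\in\mathcal F_v\}$~\cite{EJ91}. Jha and
Chalasani~\cite[Section~3.6]{JC26} derive the next result from OpenAI's
algorithm for $\ell_\infty$-contractions, for which
see~\cite[Theorem~4.1]{Fea26}.

\begin{theorem}[\cite{JC26,Fea26}]\label{thm-bb}
Given $\eta_1,\dots,\eta_d\in\{\mu,\nu\}$ and an oracle for a monotone
$f\colon(2^V)^d\to2^V$, the set $\eta_dX_d\dots\eta_1X_1.\,f(X_1,\dots,X_d)$
can be computed in time polynomial in $|V|$ and~$d$.
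\end{theorem}

Thus set games can be solved in polynomial time, given a test for
$S\in\mathcal F_v$. This is our only use of Theorem~\ref{thm-bb}. With
boundedly many priorities, plain fixpoint iteration does as well.

\begin{lemma}\label{lem-mod}
Consider a class of models and a fragment of RAMC. Suppose that each modality
of the fragment can be evaluated on given sets of locations in polynomial time
with an oracle $O$. Then model checking is in $\mathsf P^O$.
\end{lemma}

\begin{proof}
Push negations to the atoms, using $\wedge$, $\nu$ and dual modalities. The
duals are monotone and can be evaluated with the same oracle. The standard
evaluation game, which is correct for arbitrary monotone
modalities~\cite{CKP11}, is a set game on pairs (location, subformula). At a
position $(\ell,M(\varphi_1,\dots,\varphi_k))$, a set $S$ is allowed if
$\ell\in M(S_1,\dots,S_k)$, where $S_i=\{\ell'\mid(\ell',\varphi_i)\in S\}$.
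The tests at the other positions are trivial.
\end{proof}

We also use the description of parity values by discounting. Let
$\pi\colon\Loc\to\{1,\dots,d\}$ give the priorities. Put $r_j=1$ for even $j$
and $r_j=0$ for odd $j$. For $\lambda\in(0,1)^d$, the map
\[
\Phi_\lambda(x)(\ell)=\lambda_{\pi(\ell)}\,r_{\pi(\ell)}
 +(1-\lambda_{\pi(\ell)})\val_\ell(x)
\]
is a monotone contraction of $[0,1]^{\Loc}$. Let $v_\lambda$ be its fixed
point.

\begin{theorem}[{\cite{dAHM03,GZ05}; see also \cite[Section~3]{ACSS24}}]
\label{thm-disc}
In every finite two-player concurrent game, the value of the parity objective
is
$\Val=\lim_{\lambda_d\to0}\cdots\lim_{\lambda_1\to0}v_\lambda$.
\end{theorem}

\section{Complexity of model checking on ATSs}\label{sec-ats}

We evaluate the modalities one after the other, and then apply
Lemma~\ref{lem-mod}. We first isolate the property of ATSs that we use.

\begin{definition}
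An \emph{arena} assigns to each location two nonempty families of subsets of
$\Loc$, its \emph{rows} and its \emph{columns}, such that every row meets every
column in exactly one location. This is the successor for that row and column.
\end{definition}

An ATS and a coalition $A$ define an arena. Let $N(\ell)$ be the set of
locations that lie in at least one move of every agent at $\ell$. We identify
the joint move $(m_a)_{a\in A}$ with the set $N(\ell)\cap\bigcap_{a\in A}m_a$,
and do the same for the opponents. Every element of a row then lies in some
column.

We allow two modifications of this arena. A location $\ell$ may be made
\emph{absorbing}, with $\{\ell\}$ as its only row and column. Also, if every
location of a set $Y$ has a row contained in $Y$, we may \emph{restrict to}
$Y$: we keep only these rows at the locations of $Y$, and make the other
locations absorbing. In all these arenas, a row or column is described by a
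joint move. So asking whether some row, or some column, has a given
polynomial-time property is an \NP{} query. The complexity statements below
refer to these arenas, while the characterisations hold in every arena.

\subsection{Next-step thresholds.}

\begin{proposition}\label{prop-next}
On ATSs, $\Diam A^{\ge c}\X$ can be evaluated in polynomial time with an \NP{}
oracle.
\end{proposition}

\begin{proof}
Fix $\ell$ and a target set $S$. Let $\mathcal P$ and $\mathcal Q$ be the
convex hulls of the indicator vectors of the rows and of the columns at $\ell$.
The successor is $\ell'$ exactly when the row and the column both contain
$\ell'$. If the two sides play distributions with means $u\in\mathcal P$ and
$w\in\mathcal Q$, this has probability $u_{\ell'}w_{\ell'}$. We must therefore
maximise $t$ over
\[
\mathcal T=\Bigl\{(u,t)\in\mathcal P\times[0,1]\ \Big|\
 \sum_{\ell'\in S}u_{\ell'}w_{\ell'}\ge t
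 \text{ for every vertex $w$ of }\mathcal Q\Bigr\}.
\]
For polytopes defined by inequalities each of polynomial length, which include
$0/1$-polytopes, exact linear optimisation and exact separation reduce to each
other in polynomial time~\cite[Lemma~6.2.4, Theorem~6.4.9]{GLS88}. With the
oracle and binary search, we can optimise over $\mathcal P$ and $\mathcal Q$.
Hence we can separate over $\mathcal P$. Together with optimisation over
$\mathcal Q$, this gives separation over $\mathcal T$, and so optimisation
over~$\mathcal T$.
\end{proof}

\subsection{Matrix games with payoffs of different orders.}

Limit-sure winning leads to matrix games whose payoffs are too small to be
written down. We only need the sign of their value.

A \emph{grading} is a map $h\colon\Loc\to\mathbb N$, and $h(\ell')$ is the
\emph{level} of $\ell'$. A location is \emph{good} if its level is odd, and
\emph{bad} otherwise. Put $K=n+2$. A sequence $(t_j)$, indexed by an interval
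containing all levels, is \emph{steep} if
\[
0<t_j\le1\qquad\text{and}\qquad t_j\le(t_{j+1}/K)^K
\]
for all relevant $j$. It defines the payoff $g_t(\ell')=t_{h(\ell')}$ for good
$\ell'$, and $g_t(\ell')=-t_{h(\ell')}$ for bad $\ell'$.

\begin{definition}
The \emph{rook game} at $\ell$ for $h$ is played on the rows and columns of
$\ell$. Eve first chooses a row. Then, repeatedly:
\begin{itemize}
\item Adam picks a bad location in the current row, and a column containing it;
\item Eve picks a good location in that column, and a row containing it.
\end{itemize}
A player who cannot move loses. Eve wins an infinite play if the \emph{least}
level picked infinitely often is even.
\end{definition}

\begin{lemma}\label{lem-rook}
Let $t$ be steep. If Eve wins the rook game, then $\val_\ell(g_t)>0$. Otherwise
$\val_\ell(g_t)<0$.
\end{lemma}

\begin{proof}
The rook game is a finite parity game whose positions are the rows, the columns
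and the locations. Suppose that Eve wins, and fix a positional winning
strategy. Let $\mathcal R$ be the set of rows that occur in plays consistent
with it. Apart from the initial row, there is at most one per good location, so
$|\mathcal R|<K$.

We define a weighted multigraph on $\mathcal R$. Let $R\in\mathcal R$, and let
$C$ be a column that meets $R$ in a bad location $b$. Adam may play $b$ and
$C$, and Eve answers with a good $e\in C$ and a row $R'\ni e$. Draw an edge
$R\to R'$ of weight $Kt_{h(b)}/t_{h(e)}$.

Consider a simple cycle, of length $m<K$. Eve wins the play that reaches it and
follows it forever, so the least level $j$ on it is even. Thus one of its
locations $b$ has level $j$, and all its locations $e$ have level at least
$j+1$. The product of its weights is at most $t_j(K/t_{j+1})^m\le1$. Hence we
may define $\xi(R)\ge1$ as the largest product of weights along a path,
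possibly empty, that ends in $R$. Every edge satisfies
\[
\xi(R')\,t_{h(e)}\ \ge\ K\,\xi(R)\,t_{h(b)}.
\]
Let $A$ play $R\in\mathcal R$ with probability proportional to $\xi(R)$.
Against a column $C$, the expected payoff is proportional to
$\sum_R\xi(R)\,g_t(R\cap C)$. If no term is negative, the sum is positive.
Otherwise take the most negative term, and the edge $R\to R'$ defined by its
row and $C$. Then $R'\cap C=\{e\}$, so the term of $R'$ is positive and at
least $K$ times as large in absolute value. There are fewer than $K$ negative
terms, so the sum is again positive.

Now suppose that Adam wins. His answer to any initial row provides a column
from which he wins with Eve to move. Exchange the players, exchange rows and
columns, and add $1$ to every level. The first part then applies to the
opponents, with payoff $-g_t$.
\end{proof}

\begin{lemma}\label{lem-rookalg}
The winner of a rook game can be found in polynomial time with an \NP{} oracle.
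\end{lemma}

\begin{proof}
Consider the following set game on $\Loc$.
\begin{itemize}
\item At a good location $e$, a set $S$ is allowed if some row contains $e$ and
has all its bad locations in $S$.
\item At a bad location $b$, a set $S$ is allowed if every column containing
$b$ contains a good location of $S$.
\end{itemize}
The priority of $\ell'$ is $2\max h-h(\ell')$, which reverses the order of the
levels and keeps their parity. The first test is in \NP{}, and the second is in
$\mathsf{coNP}$.

Eve has the same winning locations in the two games. From a positional strategy
in the rook game, she offers at $e$ the bad locations of her row, and at $b$
her answers to the columns containing $b$. Conversely, an allowed set provides
a row at $e$, and an answer to every column at~$b$. So Eve wins the rook game
if and only if some row has all its bad locations in her winning region. This
is one more \NP{} query.
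\end{proof}

\subsection{Limit-sure winning.}

Fix an arena and priorities $\pi\colon\Loc\to\{1,\dots,d\}$; the bound $d$ need
not be attained. Let $\ell$ have priority $p$, and let $Z=(Z_1,\dots,Z_d)$ be a
tuple of sets of locations. They define a grading. The level of $\ell'$ is the
largest $j\in\{p,\dots,d\}$ such that
\[
(j\text{ is odd and }\ell'\in Z_j)\qquad\text{or}\qquad
(j\text{ is even and }\ell'\notin Z_j),
\]
and it is $p-1$ if there is no such $j$. Call $Z$ \emph{admissible at} $\ell$
if Eve wins the rook game at $\ell$ for this grading. For a fixed steep $t$,
enlarging a set $Z_j$ can only increase $g_t$. By Lemma~\ref{lem-rook},
admissibility is therefore upward closed.

The game $\Gamma$ is played as follows. At $\ell$, Eve proposes an admissible
tuple $Z$. Adam picks $j$ and $\ell'\in Z_j$, the priority $j$ is emitted, and
the play continues from $\ell'$. This is a set game whose positions are the
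locations, of priority~$0$, and the pairs $(\ell',j)$, of priority~$j$. Let $W$
be the set of locations from which Eve wins $\Gamma$.

\begin{lemma}\label{lem-pot}
If $d$ is even, then $\Val=1$ on $W$. If $d$ is odd, then $\Val>0$ on $W$.
\end{lemma}

\begin{proof}
We turn a winning strategy in $\Gamma$ into a vector $x$ with
$x\le\Phi_\lambda(x)$.

\emph{Ranks.} Fix a positional winning strategy, which proposes $Z^\ell$ at
$\ell\in W$. Draw an edge $\ell\to\ell'$ with label $j$ for each
$\ell'\in Z^\ell_j$. All edges stay in $W$, and the largest label on any closed
walk is even. As with progress measures~\cite{Jur00}, for odd $k$ let
$\rho_k(\ell)$ be the largest number of edges labelled $k$ on a walk from
$\ell$ with no label above $k$. Then $\rho_k(\ell)\le n-1$, and
\begin{equation}\label{eq-rank}
\ell'\in Z^\ell_j\quad\Longrightarrow\quad
\rho_k(\ell')\le\rho_k(\ell)\text{ for all odd }k\ge j,
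\text{ strictly if }k=j.
\end{equation}

\emph{Scales.} Fix $\varepsilon\in(0,1)$, and put $s(y)=(y/(4K))^K$. We build a
decreasing \emph{chain} of positive numbers that starts with $\varepsilon$. For
$j=d,d-1,\dots,1$:
\begin{itemize}
\item if $j$ is odd, append $G_j(-1),G_j(0),\dots,G_j(n-1)$, each being the
image under $s$ of the term before it;
\item then, for $j$ of either parity, append any $\lambda_j\in(0,s(y)]$, where
$y$ is the last term so far.
\end{itemize}
Each term exceeds twice the sum of all later terms. Put $c=1-\varepsilon$ if
$d$ is even, and $c=0$ if $d$ is odd. Define
\[
x(\ell)=c+\sum_{k\text{ odd}}G_k(\rho_k(\ell))\quad\text{for }\ell\in W,
\qquad x(\ell)=0\quad\text{for }\ell\notin W.
\]
Then $0\le x\le1-\varepsilon/2$.

\emph{The inequality $x\le\Phi_\lambda(x)$.} It is trivial outside $W$. Let
$\ell\in W$ have priority $p$. We have
$\Phi_\lambda(x)(\ell)-x(\ell)=\val_\ell(g)$, where
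\[
g(\ell')=x(\ell')-x(\ell)+\lambda_p\bigl(r_p-x(\ell')\bigr).
\]
The last summand is at least $-\lambda_p$ if $p$ is odd, and at least
$\lambda_p\varepsilon/2$ if $p$ is even. Put $i_k=\rho_k(\ell)$ for odd
$k\ge p$, and $i_{p-1}=0$ if $p$ is even. For $p-1\le j\le d$, let
\[
t_j=\begin{cases}
G_j(i_j-1)/2&\text{if $j$ is odd,}\\
2\,G_{j+1}(i_{j+1})&\text{if $j$ is even and $j<d$,}\\
1&\text{if $j=d$ is even.}
\end{cases}
\]
The terms of the chain used here come strictly later as $j$ decreases. Since
$2s(y)\le(y/(2K))^K$, the sequence $t$ is steep. We claim that $g\ge g_t$ for
the grading defined by $\ell$ and $Z^\ell$. Let $\ell'$ have level $j$.
\begin{itemize}
\item Suppose $j$ is odd and $j\ge p$. Then $\ell'\in Z^\ell_j$.
By~\eqref{eq-rank}, the indices $k>j$ contribute nonnegatively to
$x(\ell')-x(\ell)$, and $G_j(\rho_j(\ell'))\ge G_j(i_j-1)$. From this we
subtract at most the terms $G_k(\rho_k(\ell))$ with $k\le j$, and $\lambda_p$
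if $p$ is odd. These are distinct terms that come after $G_j(i_j-1)$. So
$g(\ell')\ge t_j$.

\item Suppose $j=p-1$ is odd. Then $\ell'\in Z^\ell_p$, so the indices $k>p$
contribute nonnegatively. Moreover,
$\lambda_p\varepsilon/2\ge\lambda_p^2\ge G_{p-1}(-1)$. We subtract only the
terms $G_k(\rho_k(\ell))$ with $k<p$, which come after $G_{p-1}(-1)$. So
$g(\ell')\ge t_j$.

\item Suppose $j$ is even and $j<d$. If $j\le d-2$, then
$\ell'\in Z^\ell_{j+2}$, so $c$ cancels and the indices $k>j+1$ contribute
nonnegatively. If $j=d-1$, then $c=0$ and there are no such indices. In both
cases we subtract at most the terms $G_k(\rho_k(\ell))$ with $k\le j+1$, and
$\lambda_p$ if $p$ is odd. As $p\le j+1$, the first of them in the chain is
$G_{j+1}(i_{j+1})$. So $g(\ell')\ge-t_j$.

\item Suppose $j=d$ is even. Then $g(\ell')\ge-x(\ell)\ge-1=-t_d$.
\end{itemize}
Since $Z^\ell$ is admissible, Lemma~\ref{lem-rook} gives
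$\val_\ell(g)\ge\val_\ell(g_t)>0$.

\emph{The limit.} As $\Phi_\lambda$ is a monotone contraction, we get
$x\le v_\lambda$. On $W$, this gives $v_\lambda\ge1-\varepsilon$ if $d$ is
even, and $v_\lambda\ge G_d(n-1)$ if $d$ is odd. Neither bound depends on
$\lambda$. Each $\lambda_j$ only had to be small enough in terms of
$\varepsilon,\lambda_d,\dots,\lambda_{j+1}$, so both bounds pass to the
iterated limit of Theorem~\ref{thm-disc}. For even $d$, we finally let
$\varepsilon$ tend to~$0$.
\end{proof}

\begin{proposition}\label{prop-limit}
If $d$ is even, $W$ is the set of limit-sure winning locations. In arenas
obtained from an ATS, it can be computed in polynomial time with an \NP{}
oracle.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem-pot}, it remains to show $\Val<1$ outside $W$. Form the dual
arena by exchanging rows and columns, with priorities $\pi+1$ and the odd bound
$d+1$. By Theorem~\ref{thm-disc}, its value is $1-\Val$. By
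Lemma~\ref{lem-pot} again, it suffices that the proposing player wins the dual
game $\Gamma'$ from every $\ell\notin W$.

Fix a positional strategy of Adam that wins $\Gamma$ outside $W$. For
$\ell\notin W$, let $T_j$ be the set of $\ell'$ such that he answers
$(\ell',j)$ to some tuple admissible at $\ell$. These locations lie outside
$W$. The tuple $Z$ with $Z_j=\Loc\setminus T_j$ is not admissible at $\ell$,
since he could have no answer to it. Put $Z'_1=\emptyset$ and $Z'_{j+1}=T_j$.
The grading of $Z'$ in the dual arena is that of $Z$ increased by~$1$, so its
payoffs are the opposite ones. By Lemma~\ref{lem-rook}, $Z'$ is admissible in
the dual arena.

If the proposing player always uses these tuples, she is never stuck. Every
infinite play is then a play of $\Gamma$ consistent with Adam's strategy, with
the emitted priorities increased by~$1$. So she wins it.

Finally, $\Gamma$ is a set game with $n(d+1)$ positions, and its tests are
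decided by Lemma~\ref{lem-rookalg}.
\end{proof}

\subsection{Almost-sure winning.}

The next lemma uses the reset strategies of Gimbert and Horn~\cite{GH10}. We
include the argument for concurrent games.

\begin{lemma}\label{lem-reset}
Suppose that plays cannot leave $Y$, and that a parity objective has value $1$
everywhere in $Y$. Then every location of $Y$ is almost-sure winning.
\end{lemma}

\begin{proof}
Let $\sigma$ guarantee $3/4$ from every location of $Y$. Call a history
\emph{critical} if the continuation of $\sigma$ after it guarantees less than
$1/2$, and no shorter prefix has this property. Against any opposing strategy,
a critical history occurs with probability $q\le1/2$. Indeed, by changing their
strategy after critical histories, the opponents can hold the winning
probability to at most $1-q/2$.

Along a play with no critical prefix, the conditional probability of winning
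stays at least $1/2$. By L\'evy's zero-one law, almost all such plays are
winning. Now let $A$ forget the past and restart $\sigma$ at each critical
history. At least $k$ restarts occur with probability at most $2^{-k}$. So
almost surely there are finitely many restarts, and the rest of the play is
winning. The parity objective ignores prefixes, so the whole play is winning.
\end{proof}

\begin{proposition}\label{prop-almost}
On ATSs, possibly with some locations made absorbing, the almost-sure winning
set of a parity objective can be computed in polynomial time with an \NP{}
oracle.
\end{proposition}

\begin{proof}
Start with $Y=\Loc$, and repeat the following step until $Y$ is stable. If some
location of $Y$ has no row contained in $Y$, delete it. Otherwise restrict the
arena to $Y$, and delete the locations of value less than~$1$, using
Proposition~\ref{prop-limit}. There are at most $n+1$ steps. By
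Lemma~\ref{lem-reset}, all locations of the final set are almost-sure winning.

Conversely, let $Y^*$ be the almost-sure winning set. On every history that can
occur, an almost-surely winning strategy uses only rows contained in $Y^*$.
Otherwise, as every element of a row lies in a column, the opponents could
leave $Y^*$ with positive probability and spoil the objective from there. So as
long as $Y^*\subseteq Y$, these strategies remain available after restricting
to $Y$, and no location of $Y^*$ is deleted.
\end{proof}

\subsection{Model checking RAMC on ATSs.}

\begin{proposition}\label{prop-easy}
Model checking RAMC on ATSs is in \DD2.
\end{proposition}

\begin{proof}
For $\Par$, add $2$ to all priorities and choose an even bound $d$. For
$\varphi\U\psi$, make absorbing the locations that satisfy $\psi$ or violate
$\varphi$. Give priority $2$ to those that satisfy $\psi$, and priority $1$ to
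all others. Propositions~\ref{prop-next}, \ref{prop-limit}
and~\ref{prop-almost} then cover all modalities, and Lemma~\ref{lem-mod}
applies.
\end{proof}

For the lower bound we start from a \DD2-complete problem~\cite{LMS01}.

\begin{quote}
\textbf{Problem} SNSAT.\\
\emph{Input:} definitions $z_r:=\exists X_r.\,\phi_r(z_1,\dots,z_{r-1},X_r)$
for $1\le r\le m$, with each $\phi_r$ in $3$-CNF.\\
\emph{Output:} the truth value of $z_m$.
\end{quote}

As in~\cite{LMO08}, one side claims values for the earlier variables and the
other may challenge them. We add a mirrored gadget for false variables, which
removes the need to nest negations in the formula.

\begin{proposition}\label{prop-hard}
On ATSs, with the coalition $A$ given in the input, model checking is \DD2-hard
for each of the formulas $\Diam A^{\as}\F\goal$, $\Diam A^{\ls}\F\goal$ and
\[
\Psi=\mu Z.\ \goal\vee\Diam A\X Z\vee
 \bigl(\ngt\wedge\neg\Diam{\Agt\setminus A}\X\neg Z\bigr).
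\]
\end{proposition}

\begin{proof}
Take an instance of SNSAT. A literal over $z_1,\dots,z_m$ is called true or
false according to the values that the instance defines. There are absorbing
locations $\win$, labelled $\goal$, and $\lose$. There is also a location
$q[y]$ for each such literal $y$, labelled $\ngt$ if $y$ is a negated variable.

An \emph{assignment} for $r$ gives values to $X_r$ and $z_1,\dots,z_{r-1}$. It
is chosen by one agent per variable. A \emph{test} for $r$ is a clause of
$\phi_r$ or a literal over $z_1,\dots,z_{r-1}$. It is chosen by one agent. A
clause \emph{fires} if the assignment falsifies it, and a literal fires if the
assignment satisfies it. Each side has its own agents for both roles. The
transitions are as follows.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
location & assignment by & test by & clause fires & literal $y$ fires &
otherwise\\\hline
$q[z_r]$ & $A$ & opponents & $\lose$ & $q[y]$ & $\win$\\
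$q[\neg z_r]$ & opponents & $A$ & $\win$ & $q[\neg y]$ & $q[\neg z_r]$
\end{tabular}
\end{center}

Each successor is determined by a decision tree of polynomial size, which reads
the test and then at most three variables. To obtain an ATS, add a location for
each leaf, with a single transition to the target of that leaf. Represent a
move by the set of leaves whose branch does not contradict it. A choice of one
move per agent is consistent with exactly one leaf, as required.

Call a test \emph{sound} if it is a clause or a false literal. Then $z_r$ is
true if and only if there is an assignment on which no sound test fires. We
show by induction on $r$ that, for $y\in\{z_r,\neg z_r\}$, the location $q[y]$
is almost-sure winning for $\F\goal$ if $y$ is true, and has value less
than~$1$ if $y$ is false.
\begin{itemize}
\item Suppose $z_r$ is true, and fix such an assignment. By playing it in
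$q[z_r]$, the coalition reaches $\win$ or the location of an earlier true
literal. By always playing it in $q[\neg z_r]$, the opponents ensure that the
play either loops forever or reaches the location of an earlier false literal.

\item Suppose $z_r$ is false, so that some sound test fires on each assignment.
In $q[z_r]$, the opponents draw a sound test uniformly. With probability at
least the inverse of the number of tests, the play reaches $\lose$ or the
location of an earlier false literal. In $q[\neg z_r]$, the coalition draws a
sound test uniformly at each visit. Almost surely the play reaches $\win$ or
the location of an earlier true literal.
\end{itemize}
This settles the two randomised formulas, evaluated at $q[z_m]$.

The same two cases show that $q[y]$ satisfies $\Psi$ if and only if $y$ is
true. Indeed, $q[z_r]$ enters the least fixpoint when some assignment leads
into it against all tests. The location $q[\neg z_r]$ enters it when every
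assignment has a test that leads into it, and a return to $q[\neg z_r]$ cannot
be used for its first entry.
\end{proof}

Propositions~\ref{prop-easy} and~\ref{prop-hard} give our main result.

\begin{theorem}\label{thm-main}
Model checking RAMC on ATSs is \DD2-complete. The same holds for AMC, for AMC
with almost-sure Until, and for RATL.
\end{theorem}

For RATL, all set games in the proof have boundedly many priorities, so
Theorem~\ref{thm-bb} is not needed. This remains true whenever the alternation
depth and the arity of $\Par$ are bounded.

\begin{remark}
Proposition~\ref{prop-hard} has no counterpart for ATL unless
$\Theta^{\mathsf P}_2=\DD2$. On ATSs, an ATL modality applied to given sets is
decided in \NP{} by guessing a memoryless strategy. A formula of bounded depth
thus needs boundedly many rounds of parallel \NP{} queries, which places it in
$\Theta^{\mathsf P}_2$~\cite{BH91}.
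\end{remark}

\section{Complexity of model checking on implicit CGSs}\label{sec-cgs}

In an implicit CGS, the pairs (row, column) that lead to a given location need
not form a rectangle. The methods of Section~\ref{sec-ats} then no longer
apply, and the complexity depends on the winning mode.

\subsection{Model checking AMC.}

\begin{theorem}
Model checking AMC on implicit CGSs is \DD3-complete. Hardness holds for the
formula $\Psi$, with $A$ given in the input.
\end{theorem}

\begin{proof}
The modality $\Diam A\X$ is a $\Sigma^{\mathsf P}_2$ question, so
Lemma~\ref{lem-mod} gives the upper bound. For the lower bound, use the
\DD3-complete variant of SNSAT with definitions
$z_r:=\exists X_r\forall Y_r.\,\phi_r$, where $\phi_r$ is any boolean
formula~\cite{LMO08}. In the proof of Proposition~\ref{prop-hard}, replace the
clause tests by the valuations of $Y_r$, chosen by one additional agent per
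variable. Such a test fires if it makes $\phi_r$ false. The transitions are
described by guards of polynomial size, and no leaf locations are needed. It is
still the case that $z_r$ is true if and only if there is an assignment on
which no sound test fires. The argument for $\Psi$ is thus unchanged.
\end{proof}

\subsection{Adding almost-sure Until.}

\begin{proposition}
Model checking AMC with almost-sure Until on implicit CGSs is in \DD4.
\end{proposition}

\begin{proof}
By~\cite{dAHK07,dAH00}, the almost-sure winning set for $S_1\U S_2$ is
\[
\nu Y.\,\mu X.\ S_2\cup\bigl(S_1\cap\mathsf{APre}(Y,X)\bigr).
\]
Here $\ell\in\mathsf{APre}(Y,X)$ if, for every column, some row leads to $X$
against that column and to $Y$ against all columns. This is a
$\Pi^{\mathsf P}_3$ question, and the fixpoint needs polynomially many of them.
Lemma~\ref{lem-mod} applies.
\end{proof}

\begin{proposition}
Model checking ATL with almost-sure Until on implicit CGSs is \DD4-hard.
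\end{proposition}

\begin{proof}
Consider the variant of SNSAT with definitions
$z_r:=\forall Y_r\exists X_r\forall Y'_r.\,\phi_r$. It is \DD4-hard. To see
this, let $z_r$ be the answer to the $r$-th query of a polynomial-time machine
with a $\Pi^{\mathsf P}_3$ oracle, and let the last variable be its output. The
auxiliary variables that compute a query from earlier answers go into $Y'_r$.

We use the locations $\win$, $\lose$ and $q[y]$, labelled as before. Now
$q[\neg z_r]$ has a single transition, to $q[z_r]$. In $q[z_r]$, the coalition
chooses values for $z_1,\dots,z_{r-1}$, $Y_r$ and $X_r$. The opponents choose
their own value for $Y_r$, a value for $Y'_r$, and a number $i$ with
$0\le i<r$.
\begin{itemize}
\item If $i\ge1$, the play moves to $q[z_i]$ or $q[\neg z_i]$, according to the
value that $A$ gave to $z_i$.
\item If $i=0$, it moves to $\lose$ when $\phi_r$ is false under the choices of
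$A$ and the value of $Y'_r$. Otherwise it moves to $\win$ if the two values of
$Y_r$ agree, and stays in $q[z_r]$ if they differ.
\end{itemize}
Let $\psi_0=\top$ and
\[
\psi_{k+1}=\Diam A^{\as}\,(\neg\ngt)\U
 \bigl(\goal\vee(\ngt\wedge\Diam\emptyset\X\neg\psi_k)\bigr).
\]
We show by induction on $r$ that, for all $k\ge r$, the location $q[z_r]$
satisfies $\psi_k$ if and only if $z_r$ is true. By the induction hypothesis,
the location of an earlier literal is almost-sure winning for the objective of
$\psi_k$ exactly when that literal is true.

If $z_r$ is true, $A$ states the correct earlier values, draws $Y_r$ uniformly,
and adds a suitable $X_r$. In each round the play leaves $q[z_r]$ with
probability at least $2^{-|Y_r|}$, and it can only leave to almost-sure winning
locations.

If $z_r$ is false, let the opponents play $i=0$ and a value of $Y_r$ that
refutes $z_r$. To win against them, $A$ must at some round use, with positive
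probability, a move with that same value of $Y_r$. This move either states a
wrong value for some $z_i$, or is refuted by some $Y'_r$. By answering
accordingly at that round, the opponents reach with positive probability a
location that is not almost-sure winning.
\end{proof}

\begin{theorem}
On implicit CGSs, model checking is \DD4-complete for ATL with almost-sure
Until, and for AMC with almost-sure Until.
\end{theorem}

\subsection{Adding limit-sure winning.}

\begin{proposition}\label{prop-exp}
Model checking $\Diam A^{\ls}\F\goal$, with $A$ given in the input, is
\EXP-hard on implicit CGSs with three locations.
\end{proposition}

\begin{proof}
Alternating polynomial space equals \EXP{}~\cite{CKS81}, so the following
problem is \EXP-hard. A directed bipartite graph has universal vertices
$u\in\{0,1\}^k$ and existential vertices $e\in\{0,1\}^k$, and its edges are
given by boolean formulas. The \emph{accepted} vertices form the least set that
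contains each universal vertex whose successors are all accepted, and each
existential vertex with an accepted successor. We must decide whether a given
existential vertex $e_0$ is accepted.

The locations are $q$ and the absorbing locations $\win$, labelled $\goal$, and
$\lose$. In $q$, the $k+1$ agents of $A$ choose a vertex $u$ or a special
row~$*$. The $k$ opponents choose a vertex $e$.
\begin{itemize}
\item Row $u$ loses if $u\to e$. Otherwise it wins if $e\to u$. In the
remaining case the play stays in~$q$.
\item Row $*$ loses if $e=e_0$, and wins otherwise.
\end{itemize}

Suppose $e_0$ is accepted. List the accepted universal vertices in the order in
which they become accepted, and put $*$ last. If a listed row loses against
$e$, then $e$ has a successor earlier in the list, and that row does not stay
in $q$ against $e$. The row $*$ never stays. So against every column, the first
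listed row that does not stay in $q$ exists and wins. Let $A$ play the $i$-th
row with probability proportional to $\varepsilon^i$. In each round, the
probability of winning is bounded below by a positive constant, and the
probability of losing is at most $\varepsilon/(1-\varepsilon)$ times that of
winning. So $A$ wins with probability at least $1-\varepsilon$.

Suppose $e_0$ is not accepted. Let the opponents play uniformly on the set $E$
of existential vertices that are not accepted. A row that wins against some
element of $E$ is either $*$ or a universal vertex that is not accepted. In
both cases it loses against some element of $E$. So in each round the
probability of losing is at least $1/|E|$ times that of winning, and
$\Val(q)\le|E|/(|E|+1)<1$.
\end{proof}

\begin{theorem}
Model checking RAMC on implicit CGSs is \EXP-complete, and so is model checking
RATL.
\end{theorem}

\begin{proof}
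Hardness is Proposition~\ref{prop-exp}. For the upper bound, write out the
transition table, of exponential size $N$. Thresholds are then decided by
linear programming. Almost-sure and limit-sure winning with $d$ priorities are
decided in time $N^{O(d)}$~\cite{dAH00,CdAH11}. Plain iteration of the
fixpoints of a formula $\varphi$ needs $(n+1)^{O(|\varphi|)}$ such evaluations.
\end{proof}

\section{Conclusion}

On ATSs, nested fixpoints, next-step thresholds and qualitative winning with
shared randomness all fit within the \DD2 bound known for ATL. On implicit
CGSs, fixpoints leave the \DD3 bound unchanged, but almost-sure Until raises it
to \DD4 and limit-sure reachability to \EXP. The two models, one level of the
polynomial hierarchy apart for ATL, are thus much further apart for RATL. We
have not treated probability thresholds on unbounded objectives, or coalitions
whose members randomise independently.

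\end{document}
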